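# The relative robust shortest path problem in planar graphs: a tight time bound under the Exponential Time Hypothesis

Claude

*Autonomous unpublished manuscript*

**Abstract**

The relative robust (minimax regret) shortest path problem with interval data is known to be NP-hard in planar acyclic graphs of degree three. We determine how its difficulty depends jointly on the number $n$ of nodes and the number $b$ of bits in the interval bounds. For $b\ge\log n$ the problem can be solved in every planar digraph in time $2^{O(\sqrt{nb})}$. Unless the Exponential Time Hypothesis fails, it cannot be solved in time $2^{o(\sqrt{nb})}$, even in planar acyclic graphs that are regular of degree three. This lower bound holds for each function $b(n)$ between $3\log n$ and $n$ that satisfies a mild regularity condition.

*Keywords:* Robust optimization; Shortest path problem; Interval data; Planar graphs; Exponential Time Hypothesis

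## 1. Introduction

The aim of this paper is to find out how much time is needed to compute a robust shortest path in a planar graph whose arc lengths are only known to lie in given intervals. Paths are compared by the minimax regret criterion, for which we refer to the book [13]. A path is charged the largest amount by which it can exceed a shortest path when both are measured in the same realization of the lengths. We look for a path with the smallest charge.

The problem has been studied extensively. Karaşan et al. [8] formulated it as a mixed integer program. Zieliński [17] proved, by a reduction from a variant of PARTITION, that it is NP-hard in planar acyclic graphs of degree three. Averbakh and Lebedev [1] proved strong NP-hardness when planarity is not required. Kasperski and Zieliński gave a 2-approximation algorithm [9]. They also showed that the series-parallel case is NP-hard but admits a pseudopolynomial algorithm [10] and a fully polynomial approximation scheme [11]. Escoffier et al. [3] extended pseudopolynomial solvability to graphs of bounded treewidth and bounded degree. The recent inapproximability results in [12] concern linear programs, assignments and spanning trees.

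These results leave a wide gap for planar graphs. Suppose that there are $n$ nodes and that the bounds have $b\ge\log n$ bits. The hard instances of [17] can be decided in time $2^{O(b)}$, because PARTITION can. On the other side, enumerating all paths takes time $2^{O(n)}$, and a direct application of planar separators to the program of [8] takes time $2^{O(b\sqrt n)}$. For $b=\sqrt n$, these arguments leave open every exponent between $\sqrt n$ and $n$.

We close this gap. The problem is solvable in all planar digraphs in time $2^{O(\sqrt{nb})}$. Under the Exponential Time Hypothesis (ETH), the exponent is optimal up to a constant factor in the graph class of [17], for every sufficiently regular $b(n)$ with $3\log n\le b(n)\le n$. Thus the optimal exponent is the square root of the input length:

| Bits per bound | Optimal time under ETH |
|---|---|
| $3\log n$ | $2^{\Theta(\sqrt{n\log n})}$ |
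| $\sqrt n$ | $2^{\Theta(n^{3/4})}$ |
| $n$ | $2^{\Theta(n)}$ |

We obtain the same tight bound for $(1+\varepsilon)$-approximation with $\varepsilon=2^{-b(n)}$.

Our reduction starts from the layout of [17], a chain of binary choices surrounded by nested arcs that no good path can afford to use. We show that such arcs can enforce any two laminar families of subset sum equations. We then use the equations to let two bundles of $\Theta(b)$ Boolean signals cross at the price of $O(b)$ nodes, instead of $O(b^2)$. Crossing two single signals by giving them different weights is a device of Didimo et al. [2] and Jansen et al. [7], and packing many equations into the digits of one is classical.

Our algorithm guesses a separator that depends on an unknown optimal solution, a strategy used by Marx and Pilipczuk [15]. Here the separator consists of pieces of a shortest path tree of the worst case scenario. Only one large number has to be guessed for each piece.

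## 2. Problem definition

Let $G=(V,A)$ be a digraph with $n$ nodes and without loops or parallel arcs. It has an origin $o$ and a destination $d\ne o$ that is reachable from $o$. Every arc $e$ carries an interval $[l_e,u_e]$ with integer bounds $0\le l_e\le u_e$. A *scenario* chooses a length from each interval. Let $P$ be the set of paths from $o$ to $d$, regarded as sets of arcs. The degree of a node counts both its incoming and its outgoing arcs. Logarithms are binary.

**Definition 1.** For $F\subseteq A$, the scenario $s_F$ gives length $u_e$ to the arcs of $F$ and length $l_e$ to all other arcs. Let $\operatorname{dist}_F(v)$ be the distance from $o$ to $v$ in $s_F$, and put

$$R(F)=\sum_{e\in F}u_e-\operatorname{dist}_F(d).$$

**Statement 1** (Karaşan et al. [8]). For $p\in P$, the maximum over all scenarios of the difference between the length of $p$ and the length of a shortest path equals $R(p)$.

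The relative robust shortest path problem, RRSPP, asks for a path $p\in P$ minimizing $R(p)$. We write $\mathrm{OPT}$ for the minimum. Decision-RRSPP asks whether $\mathrm{OPT}\le D$ for a given integer $D$.

**Definition 2.** An integer function $b(n)$ is *admissible* if it is computable in time polynomial in $n$ and, for all sufficiently large $n$,

$$3\log n\le b(n)\le n\qquad\text{and}\qquad b(n+1)\le 2b(n).$$

An instance is a *$b$-bit instance* if all its bounds are smaller than $2^{b}$.

For example, $\lceil 3\log n\rceil$, $\lceil\sqrt n\,\rceil$ and $n$ are admissible. We need two more known facts.

**Statement 2** (Kasperski and Zieliński [9]). A shortest path $p_0$ for the lengths $(l_e+u_e)/2$ satisfies $R(p_0)\le 2\,\mathrm{OPT}$.

**Statement 3** (Lipton and Tarjan [14]). A planar graph with $\nu$ nodes and nonnegative node weights has a set of at most $\sqrt{8\nu}$ nodes after whose removal every component has at most two thirds of the total weight.

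## 3. The lower bound for planar RRSPP

We reduce from the following problem, ONE-IN-THREE [16].

INPUT: A list of $N$ triples of Boolean variables. A variable may be repeated within a triple.

QUESTION: Is there an assignment under which exactly one of the three entries of each triple is true?

ETH asserts that, for some $\delta'>0$, 3-SAT with $\nu$ variables cannot be decided in time $O(2^{\delta'\nu})$ [5]. By the sparsification lemma [6], the same then holds, with another constant, when $\nu$ is the number of clauses.

The standard reduction from 3-SAT to ONE-IN-THREE has linear size. A triple $(f,f,g)$ forces $f$ to be false, and a triple $(v,\bar v,f)$ provides the negation of a variable $v$. A clause $\lambda_1\vee\lambda_2\vee\lambda_3$ becomes the triples $(\bar\lambda_1,z_1,z_2)$, $(z_2,\lambda_2,z_3)$, $(z_3,z_4,\bar\lambda_3)$, where the $z_i$ are new variables. This gives the next statement.

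**Statement 4.** Under ETH there is $\delta>0$ such that ONE-IN-THREE cannot be decided in time $O(2^{\delta N})$.

In the following reduction, the parameter $\beta$ trades nodes for bits.

**Theorem 1.** *Suppose we are given an instance of ONE-IN-THREE with $N$ triples, an integer $\beta$ with $1\le\beta\le N$, and a multiple $n$ of $4$ with $n\ge 2^{11}N^2/\beta$. In time polynomial in $n$ one can construct an equivalent instance of Decision-RRSPP such that*

1. *the graph has exactly $n$ nodes and is acyclic, planar and regular of degree three, with $o$ and $d$ on the outer face;*
2. *all bounds and the threshold $D$ are smaller than $n^2\,16^{\beta}$.*

**Proof.** The reduction has two steps. The first produces a system of equations, and the second turns this system into a graph.

A *segment* is a nonempty set of consecutive indices in $\{1,\dots,m\}$. A family of segments is *laminar* if any two of its members are disjoint or nested. Repeated members are allowed. The system will have the form

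$$\sum_{i\in I}a_iy_i=t_I\quad(I\in\mathcal I),\qquad y\in\{0,1\}^m,\tag{1}$$

where $\mathcal I$ is the union of two laminar families. We call the indices $i$ *items*.

*Step 1: the equations.* Put $k=\lceil N/\beta\rceil$ and $q=3k$, so that $q\le 6N/\beta$. By repeating triples and adding unused variables, we may assume that there are exactly $k\beta$ triples and $q\beta$ variables. Denote the triples by $Q_{i,h}$, where $1\le i\le k$ and $0\le h<\beta$.

We form $2q$ groups of $\beta$ *tokens* each. Every token $z$ has a weight $w(z)$ and is labelled with a variable.

- The groups $X_1,\dots,X_q$ together contain one token for each variable. Within each of these groups the weights are $4^\beta,\dots,4^{2\beta-1}$.
- The groups $Y_1,\dots,Y_q$ represent the entries of the triples. For $j\in\{1,2,3\}$ and each $h$, the group $Y_{3(i-1)+j}$ contains a token of weight $4^h$ labelled with the $j$th entry of $Q_{i,h}$.

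The groups $Y_j$ slide past the groups $X_j$. At time $\tau\in\{0,\dots,2q-1\}$, the position of a token is

$$\operatorname{pos}_\tau(z)=\begin{cases}j&\text{if }z\in X_j,\\ j-q+\tau&\text{if }z\in Y_j.\end{cases}$$

Tokens that share a position have distinct powers of $4$ as their weights. The groups $X_j$ and $Y_{j'}$ share a position at time $q+j-j'$, which lies between $1$ and $2q-1$. A *class at time $\tau$* is a maximal set of tokens having the same label and the same position at time $\tau$.

The sequence of items is the concatenation of rows $L_1,L'_1,L_2,L'_2,\dots,L_{2q-1},L'_{2q-1}$, defined as follows.

- Row $L_\tau$ has one item for each token $z$, with coefficient $w(z)$. The items are sorted by nondecreasing value of the key $\operatorname{pos}_{\tau-1}(z)+\operatorname{pos}_\tau(z)$.
- Row $L'_\tau$ has one item for each class at time $\tau$, with coefficient equal to minus the total weight of the class. The items are sorted by nonincreasing $\operatorname{pos}_\tau$.

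The two summands of a key are the floor and the ceiling of its half. Hence both $\operatorname{pos}_{\tau-1}$ and $\operatorname{pos}_\tau$ are nondecreasing along $L_\tau$.

There are three kinds of segments. In the first two, $c$ ranges over the positions occupied at time $\tau$.

- For $1\le\tau\le2q-1$, the set $I(\tau,c)$ consists of the items of $L_\tau$ and $L'_\tau$ with $\operatorname{pos}_\tau\ge c$. It is a suffix of $L_\tau$ followed by a prefix of $L'_\tau$. Its target is $0$.
- For $1\le\tau\le2q-2$, the set $J(\tau,c)$ consists of the items of $L'_\tau$ and $L_{\tau+1}$ with $\operatorname{pos}_\tau\le c$. It is a suffix of $L'_\tau$ followed by a prefix of $L_{\tau+1}$. Its target is $0$.
- For $1\le i\le k$, the set $H_i$ consists of the items of $L_1$ coming from $Y_{3i-2}\cup Y_{3i-1}\cup Y_{3i}$. Its target is $\sum_{h<\beta}4^h$. It is a segment because in $L_1$ the key of $Y_j$ is $2(j-q)+1\le1$, while the key of every $X_j$ is at least $2$.

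The segments $I(\tau,c)$ are nested for equal $\tau$ and disjoint for different $\tau$. They form the first laminar family. The same is true of the segments $J(\tau,c)$, and these avoid $L_1$. Together with the pairwise disjoint $H_i$, they form the second laminar family.

**Property 1.** *System (1) is solvable if and only if the instance of ONE-IN-THREE is.*

To prove Property 1, let $y_\tau(z)$ be the value of the item of token $z$ in $L_\tau$, and let $y'_\tau(z)$ be the value of the item of its class in $L'_\tau$. Fix $\tau$ and subtract the equations of $I(\tau,c)$ for consecutive occupied positions. This shows that these equations are equivalent to

$$\sum_{z:\ \operatorname{pos}_\tau(z)=c}w(z)\,y_\tau(z)=\sum_{z:\ \operatorname{pos}_\tau(z)=c}w(z)\,y'_\tau(z)\qquad\text{for all }c.$$

The weights in each sum are distinct powers of $4$. So the equations say precisely that $y_\tau(z)=y'_\tau(z)$ for all $z$. In the same way, the equations of the segments $J(\tau,c)$ say precisely that $y'_\tau(z)=y_{\tau+1}(z)$ for all $z$.

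In a solution of (1), each token therefore has one value throughout. Assign to each variable the value of its token in $X_1\cup\dots\cup X_q$. Every other token with that label shares a class with this token at some time $\tau\ge1$, and so has the same value. The equation of $H_i$ now reads

$$\sum_{h<\beta}4^h\cdot(\text{number of true entries of }Q_{i,h})=\sum_{h<\beta}4^h.$$

The digits on the left are at most $3$, so they all equal $1$.

Conversely, given a satisfying assignment, give every item the value of its label. All three kinds of equations then hold. This proves Property 1.

Put $\alpha=16^\beta$. All coefficients satisfy $|a_i|\le\alpha$, and all targets satisfy $0\le t_I\le\alpha$. There are at most $2(2q-1)\cdot 2q\beta\le8q^2\beta$ items and at most $2(2q-1)\cdot2q+k\le8q^2$ segments. Repeat equations until there are exactly $r=8q^2$ of them. We have

$$4\cdot8q^2\beta+2r+8\le56q^2\beta\le2016N^2/\beta\le n,$$

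and $n-2r-8$ is divisible by $4$. We can therefore append items with coefficient $0$, lying in no segment, until the number $m$ of items satisfies

$$n=4m+2r+8.\tag{2}$$

*Step 2: the graph.* Let $\nu_i\le r$ be the number of segments containing item $i$, counted with repetitions. Put

$$K=r+1,\qquad M=K\alpha,\qquad D=2mM-\sum_{I\in\mathcal I}t_I.$$

Note that $0<D\le 2mM$.

A *cell* has four nodes: an entry, two middle nodes $v^0,v^1$, and an exit. Its arcs $e^0$ and $e^1$ lead from the entry to $v^0$ and $v^1$, respectively. Three further arcs, each with interval $[0,0]$, lead from $v^0$ to $v^1$ and from both middle nodes to the exit. A path through a cell uses exactly one of $e^0,e^1$.

Take cells numbered $0,1,\dots,m+1$. In cells $0$ and $m+1$ all intervals are $[0,0]$. In cell $i$, for $1\le i\le m$, we use

$$e^0_i:\ [\,M+Ka_i,\ 3M\,],\qquad e^1_i:\ [\,M,\ 3M+(K-\nu_i)a_i\,].$$

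Both lower bounds lie in $[0,2M]$, and both upper bounds lie in $[2M,4M]$.

Place the cells from left to right along a line. For each $I\in\mathcal I$, place a *tail node* just before cell $\min I$ and a *head node* just after cell $\max I$. To order the nodes between two consecutive cells, number the segments by nonincreasing size. The head nodes come first, by decreasing number, and the tail nodes follow, by increasing number.

Join each object on the line to the next one by an arc with interval $[0,0]$, entering cells at their entries and leaving them at their exits. For each $I$, add a *bypass* from its tail node to its head node, with interval

$$[\,M|I|+Kt_I,\ 6mM\,].$$

Let $o$ be the entry of cell $0$ and let $d$ be the exit of cell $m+1$. Finally, add the arc $(o,d)$ with interval $[6mM,6mM]$.

The graph is acyclic, every node has degree three, and by (2) there are $n$ nodes. Draw the bypasses of the first laminar family above the line and those of the second below it. By the chosen order of their ends, bypasses on the same side do not cross. Draw $(o,d)$ above everything. This is a plane drawing with $o$ and $d$ on the outer face.

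By (2) we have $n\ge4m+2K$, so $n^2\ge32mK$. Hence all bounds and $D$ are at most $6mK\alpha<n^2\,16^\beta$.

**Property 2.** *A path $p\in P$ that uses a bypass or the arc $(o,d)$ has $R(p)>D$.*

Indeed, the upper bounds on such a path add up to at least $6mM$. A path through all the arcs $e^0_i$ has length at most $3mM$ in every scenario. Thus $R(p)\ge3mM>D$.

Every other path $p\in P$ visits all cells. It defines a vector $y\in\{0,1\}^m$ by the condition $e_i^{y_i}\in p$, and every vector arises in this way.

**Property 3.** *Such a path has $R(p)=D$ if $y$ solves (1), and $R(p)>D$ otherwise.*

To prove Property 3, define the slacks $\sigma_I=t_I-\sum_{i\in I}a_iy_i$. In the scenario $s_p$, the path $p$ has length

$$3mM+\sum_{i=1}^m(K-\nu_i)a_iy_i.$$

A shortest way through cell $i$ uses the arc $e_i^{1-y_i}$ and has length $M+Ka_iy_i$. Replacing the cells of a segment $I$ by its bypass changes the length by exactly $K\sigma_I$. The arc $(o,d)$ is too long to matter. Consequently

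$$\operatorname{dist}_p(d)=mM+K\sum_{i=1}^m a_iy_i+K\min_{\mathcal J}\sum_{I\in\mathcal J}\sigma_I,$$

where $\mathcal J$ ranges over the subfamilies of $\mathcal I$ with pairwise disjoint members, including the empty one. Since $\sum_I\sigma_I=\sum_It_I-\sum_i\nu_ia_iy_i$, subtraction gives

$$R(p)=D+\sum_{I\in\mathcal I}\sigma_I-K\min_{\mathcal J}\sum_{I\in\mathcal J}\sigma_I.\tag{3}$$

There are three cases.

- If all slacks are zero, then $R(p)=D$.
- If all slacks are nonnegative and some slack is positive, then the minimum in (3) is zero and $R(p)>D$.
- If the smallest slack is $-\mu<0$, then the first sum in (3) is at least $-r\mu$ and the minimum is at most $-\mu$. Hence $R(p)\ge D-r\mu+K\mu=D+\mu>D$.

This proves Property 3. By Properties 1–3, we have $\mathrm{OPT}\le D$ if and only if the instance of ONE-IN-THREE is solvable. □

Taking $\beta=1$ and $n=2^{11}N^2$ gives polynomially bounded numbers, and hence the following by-product.

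**Corollary 1.** *RRSPP is strongly NP-hard in planar acyclic graphs that are regular of degree three.*

The lower bound uses the whole range of $\beta$.

**Theorem 2.** *Assume ETH. There is a constant $\gamma>0$ such that, for every admissible function $b$, Decision-RRSPP on $b(n)$-bit instances cannot be decided in time $O(2^{\gamma\sqrt{n\,b(n)}})$. This holds even for planar acyclic graphs that are regular of degree three, and for $D<2^{b(n)}$.*

**Proof.** Choose $n_0\ge16$ so that the inequalities of Definition 2 hold for all $n\ge n_0$. Consider an instance of ONE-IN-THREE with $N\ge n_0$ triples. Let $n\ge n_0$ be the smallest multiple of $4$ such that

$$n\,b(n)\ge2^{22}N^2.$$

Then $n=O(N^2)$, so $n$ can be found in polynomial time. Since $b(n)\le n$, we have $n\ge2^{11}N$, and in particular $n-4\ge n_0$. By the minimality of $n$,

$$n\,b(n)\le 2(n-4)\cdot16\,b(n-4)<2^{27}N^2.\tag{4}$$

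Put $\beta=\min\{N,\lfloor b(n)/12\rfloor\}$. This is at least $1$, because $b(n)\ge3\log n\ge12$. If $\beta=N$, then $n\beta\ge2^{11}N^2$ because $n\ge2^{11}N$. Otherwise $\beta\ge b(n)/24$, and again $n\beta\ge2^{11}N^2$. So Theorem 1 applies. It yields an equivalent instance with $n$ nodes whose numbers are smaller than

$$n^2\,16^\beta\le2^{2b(n)/3}\cdot2^{b(n)/3}=2^{b(n)}.$$

Let $\gamma=2^{-14}\delta$, with $\delta$ from Statement 4. By (4), an algorithm with running time $O(2^{\gamma\sqrt{n\,b(n)}})$ would decide ONE-IN-THREE in time $O(2^{\delta N})$, a contradiction. □

## 4. The upper bound for planar RRSPP

The next theorem shows that the exponent in Theorem 2 cannot be raised by more than a constant factor. It requires neither acyclicity nor bounded degree. Its exponent depends only on $n$ and the optimal value, which may be much smaller than the bounds.

**Theorem 3.** *In planar digraphs, RRSPP can be solved in polynomial space and in time $2^{O(\sqrt{n\log(n+\mathrm{OPT})})}$ times a polynomial in the input length.*

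**Proof.** Adding an arc $e$ to a set $F$ increases the sum of upper bounds by $u_e$ and increases $\operatorname{dist}_F(d)$ by at most $u_e-l_e$. Therefore

$$F\subseteq F'\quad\Longrightarrow\quad R(F)\le R(F').\tag{5}$$

We first reduce the degrees. Delete the nodes that are not reachable from $o$, and fix a plane drawing. Replace each node of degree $h\ge4$ by a directed cycle of $h$ nodes whose arcs have intervals $[0,0]$. Attach the $h$ old arcs to distinct nodes of this cycle, in their cyclic order. If $o$ or $d$ is replaced, any node of its cycle takes over its role.

The new graph is planar and has $O(n)$ nodes, since a planar digraph has $O(n)$ arcs. The value $R(F)$ in the new graph equals $R(F\cap A)$ in the old one. Every old path extends to a new path by arcs of the cycles. Conversely, the old arcs on a new path contain an old path from $o$ to $d$. By (5), the optimal value is unchanged and an optimal path can be recovered. From now on we assume that all degrees are at most three and that all nodes are reachable from $o$.

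We use the program of Karaşan et al. [8], with variables $x\in\{0,1\}^A$ and $\pi\in\mathbb Z^V$. It minimizes $\sum_eu_ex_e+\pi_o-\pi_d$ subject to

$$\sum_{e\text{ leaving }v}x_e-\sum_{e\text{ entering }v}x_e=\chi_v\qquad(v\in V),\tag{6}$$

$$\pi_j-\pi_i\le l_e+(u_e-l_e)x_e\qquad(e=(i,j)\in A).\tag{7}$$

Here $\chi_o=1$, $\chi_d=-1$, and $\chi_v=0$ for all other nodes.

For any feasible solution, the support $F$ of $x$ contains a path $p\in P$ by (6), and $\pi_d-\pi_o\le\operatorname{dist}_F(d)$ by (7). The objective value is thus at least $R(F)\ge R(p)$. Hence it suffices to find a feasible solution of value at most $\mathrm{OPT}$.

For the analysis, fix an optimal path $p^*$. Let $x^*$ be its incidence vector and let $\pi^*_v=\operatorname{dist}_{p^*}(v)$. The solution $(x^*,\pi^*)$ is feasible and has value $\mathrm{OPT}$.

The algorithm computes the path $p_0$ of Statement 2 and its value $Z=R(p_0)$.

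**Property 4.** *For every node $v$, we have $|\pi^*_v-\operatorname{dist}_{p_0}(v)|\le2Z$.*

To see this, let $p,p'\in P$. Comparing $p$ with $p'$ in the scenario $s_p$ gives

$$R(p)\ge\sum_{e\in p\setminus p'}u_e-\sum_{e\in p'\setminus p}l_e.$$

Adding this inequality for the pairs $(p^*,p_0)$ and $(p_0,p^*)$, we get

$$\sum_{e\in p^*\triangle p_0}(u_e-l_e)\le\mathrm{OPT}+Z\le2Z.$$

So the length of any path differs by at most $2Z$ between the scenarios $s_{p^*}$ and $s_{p_0}$. Property 4 follows.

Put $B=\lceil\log(n+4Z+1)\rceil$, which is $O(\log(n+\mathrm{OPT}))$. If $B\ge n$, we examine all arc sets, of which there are at most $2^{3n/2}\le2^{(3/2)\sqrt{nB}}$. So assume that $B<n$.

A *record* is a partial solution obtained by choosing

- a root $v\in V$ and an integer $\pi_v$ with $|\pi_v-\operatorname{dist}_{p_0}(v)|\le2Z$;
- a tree in $G$ with at most $3B$ nodes, directed away from $v$;
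- values $x_e\in\{0,1\}$ for all arcs incident with the nodes of this tree.

The values of $\pi$ at the other nodes of the tree are then computed by requiring equality in (7) on the tree arcs.

There are at most $2^B$ roots and at most $2^B$ values of $\pi_v$. Given its root, a tree is described by listing, for each of its nodes in breadth-first order, which of the at most three outgoing arcs it contains. This takes at most $9B$ bits. There are at most $9B$ incident arcs. Hence there are at most $2^{20B}$ records, and they can be enumerated in polynomial space.

**Property 5.** *The set $V$ can be partitioned into connected sets, called clusters, of which all but at most one have at least $B$ nodes. Moreover, the restriction of $(x^*,\pi^*)$ to any cluster and its incident arcs is a record.*

We use a standard partition of a tree (cf. [4]). Take a shortest path tree rooted at $o$ in the scenario $s_{p^*}$. As long as at least $B$ nodes remain, choose a deepest node whose remaining subtree has at least $B$ nodes, and cut this subtree off as a cluster. It has at most $1+3(B-1)\le3B$ nodes. The nodes left at the end, if any, form the last cluster.

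Each cluster is spanned by a tree directed away from its top node, and $(x^*,\pi^*)$ satisfies (7) with equality on the arcs of this tree. By Property 4, the value of $\pi^*$ at the top node is in the permitted range. This proves Property 5.

We now describe a recursive procedure, which does not need to know the clusters. Its input is a nonempty set $U\subseteq V$ together with *boundary values*. These are the values of $x$ on the arcs between $U$ and $V\setminus U$, and the values of $\pi$ at the outer ends of those arcs.

The procedure looks for values of $\pi$ on $U$ and of $x$ on the arcs inside $U$. They must satisfy (6) at the nodes of $U$, and (7) on all arcs with an end in $U$. We call such values a *completion* and define its cost as

$$\sum_{v\in U}\Bigl(\chi_v\pi_v+\sum_{e\text{ leaving }v}u_ex_e\Bigr).\tag{8}$$

For $U=V$, a completion is a feasible solution of the program and (8) is its objective value. Below, components are taken without regard to arc directions.

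1. Enumerate lists of records whose node sets are disjoint subsets of $U$, and whose values of $x$ agree with one another and with the boundary values. Let $S$ be the union of the node sets in the list.
   - If $|U|\le B$, consider only lists of one record with $S=U$.
   - If $|U|>B$, consider only lists of at most $4\sqrt{|U|/B}$ records for which every component of $G[U\setminus S]$ has at most $2|U|/3$ nodes.
2. Reject the list if (6) fails at a node of $S$, or if (7) fails on an arc with one end in $S$ and the other in $S\cup(V\setminus U)$.
3. Call the procedure on each component of $G[U\setminus S]$. Its boundary values are supplied by the records and by the boundary values of $U$. If all these calls succeed, combine their results with the records.
4. Return the cheapest combination found, or report failure if there is none.

No arc joins two different components, and every constraint is checked either in step 2 or in a recursive call. So whatever the procedure returns is a completion.

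**Property 6.** *Suppose that $U$ is a union of clusters and that its boundary values agree with $(x^*,\pi^*)$. Then the procedure returns a completion whose cost is at most the value of (8) at $(x^*,\pi^*)$.*

We prove Property 6 by induction on $|U|$. A union of two or more clusters has more than $B$ nodes. So if $|U|\le B$, then $U$ is a single cluster, and its record from Property 5 is tried and accepted.

Let $|U|>B$. Then $U$ consists of at most $|U|/B+1\le2|U|/B$ clusters. Contract each of them in $G[U]$ to one node, weighted by the size of the cluster. The clusters are connected, so the resulting graph is planar. By Statement 3, there are at most $4\sqrt{|U|/B}$ clusters whose removal from $G[U]$ leaves components with at most $2|U|/3$ nodes each.

The restrictions of $(x^*,\pi^*)$ to these clusters form a list that is tried in step 1 and passes step 2. Each remaining component is again a union of clusters, and its boundary values agree with $(x^*,\pi^*)$. Since (8) is a sum over nodes, the induction hypothesis gives Property 6.

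By Property 6, the call with $U=V$ returns a feasible solution of value at most $\mathrm{OPT}$. It remains to bound the running time.

A call with $|U|\le B$ examines at most $2^{20B}\le2^{20\sqrt{nB}}$ records and makes no further calls. A call with $|U|>B$ examines at most

$$\bigl(2^{20B}+1\bigr)^{4\sqrt{|U|/B}}\le2^{84\sqrt{|U|B}}$$

lists. Each list causes at most $n\le2^B\le2^{\sqrt{|U|B}}$ further calls. At depth $j$ of the recursion we have $|U|\le(2/3)^jn$. Hence the depth is $O(\log n)$, and the number of calls at any one depth is at most

$$2^{\,85\sqrt{nB}\,\sum_{j\ge0}(2/3)^{j/2}}=2^{O(\sqrt{nB})}.$$

Apart from the recursive calls, each list is handled in polynomial time. Each active call stores only its current list, the results obtained for that list, and its best completion so far. This gives the stated bounds on time and space. □

A $b$-bit instance has $\mathrm{OPT}<n2^b$ and input length polynomial in $nb$. Theorems 2 and 3 therefore give the main result.

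**Corollary 2.** *For $b\ge\log n$, planar $b$-bit instances of RRSPP can be solved in time $2^{O(\sqrt{nb})}$. Under ETH there is no admissible function $b=b(n)$ for which they can be solved in time $2^{o(\sqrt{nb})}$, even if the graph is acyclic and regular of degree three.*

For approximation, the required accuracy takes the place of the number of bits.

**Corollary 3.** *For rational $0<\varepsilon\le1$, a path $p$ with $R(p)\le(1+\varepsilon)\mathrm{OPT}$ can be found in a planar digraph in time $2^{O(\sqrt{n\log(n/\varepsilon)})}$ times a polynomial in the input length. Under ETH, if $\varepsilon=2^{-b(n)}$ with $b$ admissible, the exponent cannot be reduced to $o(\sqrt{n\log(n/\varepsilon)})$, even if the graph is acyclic and regular of degree three.*

**Proof.** Compute $p_0$ and $Z=R(p_0)$. If $Z=0$, return $p_0$. Otherwise put $\eta=\varepsilon Z/(4n)$, divide all bounds by $\eta$, and round them down. Let $R'$ be the objective function of the rounded instance.

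For $p\in P$, both terms of $\eta R'(p)$ in Definition 1 are smaller than the corresponding terms of $R(p)$ by an amount between $0$ and $n\eta$. Hence $|\eta R'(p)-R(p)|\le n\eta$. The rounded instance therefore has optimal value at most $Z/\eta+n\le5n/\varepsilon$, and Theorem 3 solves it within the stated time. Its optimal path $p$ satisfies

$$R(p)\le\mathrm{OPT}+2n\eta=\mathrm{OPT}+\varepsilon Z/2\le(1+\varepsilon)\mathrm{OPT}.$$

For the lower bound, the instances of Theorem 2 have $D<2^{b(n)}$, so $(1+\varepsilon)D<D+1$. All values of $R$ are integers. Thus an approximate solution $p$ has $R(p)\le D$ exactly when $\mathrm{OPT}\le D$. Since $R(p)$ is computable in polynomial time and $\log(n/\varepsilon)=\Theta(b(n))$, the claim follows from Theorem 2. □

## 5. Conclusions

We have determined how far the hardness result of [17] can be strengthened in terms of running time. Under ETH, for every admissible number of bits between $3\log n$ and $n$, planar RRSPP takes time $2^{\Theta(\sqrt{nb})}$. Requiring acyclicity and degree three changes at most the constant in the exponent. Beyond $b=n$ the exponent stops growing, since all paths can be enumerated in $2^{O(n)}$ steps.

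Our lower bound does not cover fewer than $3\log n$ bits. In particular, for bounds of constant size Theorem 3 gives time $2^{O(\sqrt{n\log n})}$, and we leave open whether the logarithm can be removed in that case.
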